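\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Duality Does Not Preserve Rupert's Property:\\ The Possible Nieuwland Constants of a Dual Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

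\begin{abstract}
A convex body is Rupert if a congruent copy can pass through a straight hole in it, and its Nieuwland constant is the largest factor by which that copy can be enlarged. Both notions have appeared to be tied to duality, especially for centrally symmetric solids. We show that duality does not preserve Rupert's property. In every dimension $n\geq 3$, there is an open set of centrally symmetric bodies, including polytopes, that are not Rupert although their duals are. In three dimensions, polyhedra with this behavior can be given any finite group of symmetries. We then determine exactly how the two constants can be related: numbers $a,b\geq 1$ are the Nieuwland constants of a centrally symmetric body and its dual, in some dimension, if and only if $1/2<a/b<2$. No computer calculations are used.
\end{abstract}

\section{Introduction.}
A cube can be pushed through a hole in another cube of the same size. This has been known since the time of Prince Rupert and Wallis, and Nieuwland later found a hole admitting a cube $\frac{3\sqrt2}{4}$ times as large, which is optimal~\cite{bezdek}. The best such factor $\mu_K$ for a convex body $K$ is its Nieuwland constant, and $K$ is called {\it Rupert} if $\mu_K>1$. Jerrard, Wetzel, and Yuan~\cite{jerrard} completed the proof that the Platonic solids are Rupert and conjectured the same for all convex polyhedra. Computer searches~\cite{SY1,fredriksson} found passages for most of the Archimedean, Catalan, and Johnson solids, before Steininger and Yurkevich~\cite{SY2} refuted the conjecture with a computer-assisted counterexample.

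These searches uncovered what is described in~\cite{SY2} as a ``mysterious relationship'' between Rupert's property and duality. In the high-precision computations of Gosain and Grimmer~\cite{GG}, each Platonic solid and its dual have the same constant to twelve digits, as Steininger and Yurkevich had conjectured. Of the ten centrally symmetric Archimedean solids, nine are Rupert together with their Catalan duals. For the tenth, the rhombicosidodecahedron, no passage was found for either the solid or its dual. Yet Gosain and Grimmer also observed that equality of the constants seems to break down beyond the Platonic solids. Their best passages give $1.030661$ and $1.030662$ for the truncated cube and its dual, but $1.0146$ and $1.0272$ for the cuboctahedron and its dual. Writing $K^\circ$ for the polar dual of $K$, this leaves the following question.

\begin{question}\label{q:main}
If a centrally symmetric polyhedron is Rupert, must its dual be Rupert? More generally, what does $\mu_K$ determine about $\mu_{K^\circ}$?
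\end{question}

Progress so far has concerned special classes of shapes. Scott~\cite{scott} gave two sufficient conditions for a passage, one in terms of polygonal sections and one in terms of prisms. Satheeskumar and Benoit~\cite{SB} gave a condition under which a passage can be dualized and used it to prove that the cube and octahedron have equal constants. Xiang and Yao~\cite{XY} proved this equality for the cube and cross-polytope in every dimension. They also report that Hervay~\cite{hervay} has given Lean proofs of the constants of 175 polyhedra, including all Platonic, Archimedean, Catalan, and Johnson solids. (We know this work only through their account.) Such computations settle individual pairs, among them the snub cube, which is not centrally symmetric and whose dual is Rupert~\cite{fredriksson}. We are not aware of an earlier centrally symmetric counterexample, or of an earlier sharp relation between $\mu_K$ and $\mu_{K^\circ}$ for general bodies.

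\subsection{Our Contributions.}
We answer both parts of Question~\ref{q:main}. The first answer is no, in every dimension $n\geq3$ and for an open set of centrally symmetric bodies (Theorem~\ref{thm:G} and Corollary~\ref{cor:G}). More symmetry does not help: in $\R^3$ there are counterexamples invariant under any given finite group, including the full symmetry groups of the cube and the icosahedron.

For the second part, every centrally symmetric $K\subset\R^n$ satisfies $\mu_{K^\circ}\leq(2-\frac2n)\mu_K$ (Theorem~\ref{thm:upper}). We prove that the resulting factor of two is the only restriction that holds in all dimensions:
\[
\{(\mu_K,\mu_{K^\circ}) \mid K=-K\subset \R^n,\ n\geq 3\}=\{(a,b)\mid a,b\geq1,\ \tfrac12<\tfrac ab<2\}
\]
(Theorem~\ref{thm:pairs}). In particular, a polytope may admit no passage at all while its dual admits a copy $1.99$ times its own size. Without central symmetry, the largest ratio instead grows linearly with $n$ (Proposition~\ref{prop:centroid}). Section~\ref{sec:prelim} fixes notation and proves the upper bound, and Section~\ref{sec:results} contains the constructions.

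\section{Preliminaries and Methodology.}\label{sec:prelim}
Let $n\geq3$. A {\it body} is a compact convex subset of $\R^n$ with nonempty interior, and it is {\it symmetric} if $K=-K$. Closeness of bodies refers to the Hausdorff metric. We write $B$ for the Euclidean unit ball and $h_K(v)=\max_{x\in K}\ip{x}{v}$ for the support function. If $0\in\inte K$, then $K^\circ=\{v\mid h_K(v)\leq1\}$ and $\|x\|_K=h_{K^\circ}(x)$. Hyperplanes pass through the origin unless they are called supporting hyperplanes.

A {\it frame} is a linear isometry $J\colon\R^{n-1}\to\R^n$. It determines a {\it shadow} $J^TK$, whose support function is $h_K\circ J$, and a {\it section} $J^{-1}K=\{\theta\mid J\theta\in K\}$. Polarity exchanges the two: $(J^{-1}K)^\circ=J^TK^\circ$. The Nieuwland constant is
\[
\mu_K=\max\{\mu\mid \mu J^TK+\tau\subseteq J'^TK\text{ for some frames }J,J'\text{ and some }\tau\in\R^{n-1}\}\ .
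\]
Thus $K$ is Rupert exactly when $J^TK+\tau\subset\inte J'^TK$ for some $J,J',\tau$. Since any two frames differ by a rotation of $\R^n$, these are the usual definitions~\cite{SY1,XY}.

We use three immediate consequences. First, if $K\subseteq L\subseteq cK$, then $c^{-1}\leq\mu_L/\mu_K\leq c$. Hence $\mu_K$ is continuous in $K$. Second, $\mu_K\leq\mu_{K-K}$. Third, for symmetric $K$ one can take $\tau=0$, and taking polars gives
\begin{equation}\label{eq:sections}
\mu_{K^\circ}=\max\{\mu\mid \mu\, Q(K\cap H)\subseteq K\text{ for some }Q\in O(n)\text{ and some hyperplane }H\}\ .
\end{equation}
So Question~\ref{q:main} compares fitting one shadow of $K$ inside another with fitting one section inside another.

\paragraph{An Upper Bound on the Duality Gap.}
Satheeskumar and Benoit~\cite{SB} observed that a passage can be dualized when it comes from a rank-one correction of a rotation. A classical theorem shows that such a correction is always available at a bounded cost.

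\begin{theorem}[Bohnenblust~\cite{bohnenblust}]
Every hyperplane in an $n$-dimensional real normed space is the range of a linear projection of norm at most $2-\frac2n$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Every symmetric body $K\subset\R^n$ satisfies $\mu_{K^\circ}\leq(2-\frac2n)\mu_K$ and $\mu_K\leq(2-\frac2n)\mu_{K^\circ}$.
\end{theorem}
\begin{proof}
Let $Q,H$ attain the maximum in~\eqref{eq:sections} and put $\mu=\mu_{K^\circ}/(2-\frac2n)$. Bohnenblust's projection $\Pi$ onto $H$, for the norm $\|\cdot\|_K$, satisfies $\mu Q\Pi K\subseteq K$. Let $J'$ be a frame whose range is orthogonal to the line $Q(\ker\Pi)$, and let $J=Q^TJ'$. Then $J'^TQ\Pi=J^T$, so $\mu J^TK\subseteq J'^TK$. The second inequality is the first one applied to $K^\circ$.
\end{proof}

This is a geometric form of the standard comparison between the Gelfand and Kolmogorov numbers of an operator~\cite{pietsch}. We also need a rough bound on volumes.

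\begin{lemma}\label{lem:volume}
Let $K$ be symmetric with $r_1B\subseteq K\subseteq r_2B$. Then the volumes of any two hyperplane sections of $K$ have ratio at most $nr_2/r_1$, and $\mu_K^{\,n-1}\leq nr_2/r_1$.
\end{lemma}
\begin{proof}
For a unit vector $\psi$, the number $2h_K(\psi)\vol_{n-1}(K\cap\psi^\perp)$ lies between $\vol_n K$ and $n\vol_n K$. The first bound holds because the central section is the largest among parallel ones, and the second because $K$ contains a double cone over it. This gives the first claim. Applying that claim and~\eqref{eq:sections} to $K^\circ$ gives the second.
\end{proof}

\paragraph{Two Ways to Exclude All Passages.}
The difficulty in going further is that every rotation must be excluded, including those arbitrarily close to the identity, for which the two shadows nearly coincide. We do this in two ways. In Section~\ref{sec:G}, the body touches the unit sphere along many small spheres in general position. Their traces on a shadow identify that shadow, even infinitesimally. In Section~\ref{sec:two}, the body is a stretched random polytope. Random polytopes with few operators of small norm go back to Gluskin~\cite{gluskin} and Szarek~\cite{szarek}, and the idea of building a shift into an otherwise rigid space is due to Gowers and Maurey~\cite{GM}. Here the shift will act well on shadows but not on sections. A M\"obius transformation of the orthogonal group then lets one volume estimate treat all rotations at once.

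\section{New Separations Between Dual Polytopes.}\label{sec:results}

\subsection{Separations for Every Symmetry Group.}\label{sec:G}
A {\it reflection} is an orthogonal map, other than $\Id$, that fixes a hyperplane pointwise. The hyperplanes fixed by the reflections in a group are its {\it mirrors}.

\begin{theorem}\label{thm:G}
Let $n\geq3$, and let $G\subset O(n)$ be a finite group that preserves at least one Rupert body. Then there is a $G$-invariant polytope $P$ with $0\in\inte P$ such that $P$ is not Rupert and $P^\circ$ is Rupert. If $G$ contains no reflections, the same is true of every $G$-invariant body sufficiently close to $P$.
\end{theorem}

\begin{corollary}\label{cor:G}
\begin{enumerate}
\item[(a)] For every $n\geq3$, there is a symmetric polytope $P\subset\R^n$ such that every body sufficiently close to $P$, symmetric or not, fails to be Rupert and has a Rupert polar.
\item[(b)] Every finite subgroup of $O(3)$ preserves a polyhedron that is not Rupert and has a Rupert polar.
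\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $G=\{\pm\Id\}$, which preserves the $n$-cube, a Rupert body~\cite{HSW}. If $K$ is close to $P$, then so is $\frac12(K-K)$, and hence $\mu_K\leq\mu_{K-K}=1$. The polar of $K$ is Rupert by continuity. For (b), every finite subgroup of $O(3)$ preserves a cube, a dodecahedron, or arbitrarily tall right prisms over a regular polygon. The first two are Rupert~\cite{jerrard}. A tall prism is Rupert because the least width of its base is smaller than the diameter of its base.
\end{proof}

To prove Theorem~\ref{thm:G}, we construct a body $K$ in which one section fits inside another, while no shadow fits inside another except for reasons of symmetry. A small perturbation will make the first inclusion strict without creating a passage. We begin with a statement about general position.

\begin{lemma}\label{lem:generic}
For all $n$ and $k$ there is a number $C(n,k)$ with the following property. Let $p_1,\dots,p_m\in\R^n$ have coordinates that are algebraically independent over $\mathbb{Q}$. Let $A$ and $E\neq0$ be linear maps $\R^2\to\R^n$, and let $\mathcal A$ be a set of at most $k$ such maps with $A\notin\mathcal A$. For each $i$ in a set $\Lambda$ of indices, let $\theta_i\in\R^2$ be a unit vector with $\ip{A\theta_i}{p_i}=1$. Then, after at most $C(n,k)$ indices are removed from $\Lambda$, the remaining $\theta_i$ are distinct and satisfy
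\[
\ip{E\theta_i}{p_i}\neq0,\qquad \ip{A\theta_i}{p_j}\neq1\ \text{ for all }j\neq i,\qquad \ip{A'\theta_i}{p_j}\neq1\ \text{ for all }A'\in\mathcal A\text{ and all }j\ .
\]
\end{lemma}
\begin{proof}
Let $F$ be the field generated by the entries of all the maps. Its transcendence degree is at most $d=2n(k+2)$. A transcendence basis of $F(p_1,\dots,p_m)$ over $F$ chosen among the coordinates therefore omits at most $d$ of them. So there is a set $\Lambda_0\subseteq\{1,\dots,m\}$ of at most $d$ indices such that the coordinates of the $p_j$ with $j\notin\Lambda_0$ are algebraically independent over $F$. Remove $\Lambda_0$ from $\Lambda$.

Each $\theta_i$ is an intersection point of a line and a circle, so it is algebraic over $F(p_i)$. For $j\notin\Lambda_0\cup\{i\}$, the coordinates of $p_j$ are thus algebraically independent over $F(p_i,\theta_i)$. Hence $\ip{A'\theta_i}{p_j}\neq1$ for all $A'\in\mathcal A\cup\{A\}$. In particular, the remaining $\theta_i$ are distinct. The equations $\ip{A'\theta}{p_j}=1$ with $j\in\Lambda_0$ and $A'\in\mathcal A\cup\{A\}$ have at most $2d(k+1)$ unit solutions in total. Remove the indices $i$ for which $\theta_i$ is one of them.

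It remains to arrange that $\ip{E'\theta_i}{p_i}\neq0$ when $E'=E$ or $E'=A'-A$ with $A'\in\mathcal A$. These maps are nonzero, so we can remove the at most $2(k+1)$ indices for which some $E'\theta_i=0$. If $\ip{E'\theta_i}{p_i}=0$ for a remaining $i$, then, since also $\ip{A\theta_i}{p_i}=1$, the point $p_i$ lies in an affine subspace of dimension $n-2$ defined over $F(\theta_i)$. As $\theta_i$ lies on a circle, $F(p_i)$ then has transcendence degree at most $n-1$ over $F$, a contradiction.
\end{proof}

\paragraph{Construction of the Body.}
Let $L$ be a $G$-invariant Rupert body. Moving its centroid to the origin, we may assume $0\in\inte L$. Fix frames $J_1,J_2$, with ranges $H_1,H_2$, and a vector $\tau_0$ such that
\begin{equation}\label{eq:L}
J_2^TL+\tau_0\subset\inte J_1^TL\ .
\end{equation}
This is an open condition, so we may assume that $gH_1\neq H_2$ for all $g\in G$, and that $gH_i=H_i$ only if $g=\pm\Id$. In particular, no $gH_i$ is a mirror. Let $R\colon H_1\to H_2$ be the isometry with $RJ_1=J_2$. For a set $Y$, write $GY=\bigcup_{g\in G}gY$, and put
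\[
\Sigma=G\{x\in H_1\mid Rx\in GH_1\}\ .
\]
This is a finite union of subspaces of dimension $n-2$.

A point $p$ with $|p|>1$ defines a small sphere $Z_p=\{v\mid |v|=1,\ \ip{v}{p}=1\}$, which bounds the open cap $\{v\mid |v|=1,\ \ip vp>1\}$. We choose such points $p_1,\dots,p_m$, with algebraically independent coordinates, so that $Z=G(Z_{p_1}\cup\dots\cup Z_{p_m})$ has the following properties, where $C_0=C(n,2|G|)+2|G|+1$.
\begin{enumerate}
\item[(Z1)] Every hyperplane contains a unit vector $v$ with $\ip{v}{p_i}>1$ for at least $C_0$ indices $i$.
\item[(Z2)] For every hyperplane $H$ and nonzero $y\in H$, some $z\in Z\cap H$ has $\ip zy>0$.
\item[(Z3)] $Z\cap\Sigma=\emptyset$.
\end{enumerate}
To do so, fix a hyperplane $H_0$ and unit vectors $v_1,\dots,v_n\in H_0\setminus\Sigma$ whose convex hull contains the origin in its interior relative to $H_0$. For small $\eps>0$, the caps of the points $(1+\eps)v_l$ are tiny and their closures miss $\Sigma$. Every hyperplane near $H_0$ cuts all $n$ of these caps, and so satisfies (Z2). Finitely many such neighborhoods cover the compact space of hyperplanes. Finally, replace each of the resulting points by $C_0$ sufficiently close points, with all coordinates algebraically independent. This preserves (Z2) and (Z3) and gives (Z1).

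The set $Z$ meets the unit sphere of any hyperplane in a null set. We can therefore choose a unit vector $w\in H_1$ such that
\[
w\notin Z\cup\Sigma,\qquad Rw\notin Z,\qquad w\notin gH_1\text{ if }gH_1\neq H_1,\qquad Rw\notin gH_2\text{ if }gH_2\neq H_2\ .
\]
Similarly, by taking two random orthonormal bases of each mirror and all their images under $\pm G$, we obtain disjoint finite sets $W_1,W_2$ of unit vectors with the following properties. Each set is invariant under $\pm G$ and contains an orthonormal basis of every mirror. The union $W=W_1\cup W_2$ misses $Z\cup GH_1\cup GH_2$. Each $v\in W$ lies in exactly one mirror, whose unit normal we call $\nu_v$. If $G$ has no reflections, then $W$ is empty.

With these choices fixed, let $r<1$ be close to $1$, let $\rho=(1+r)/2$, and take $s>0$ with $\rho^2+s^2<1$. Let $\nu_1$ be a unit normal of $H_1$, and define
\[
q=\rho w+s\nu_1,\qquad X_v=\begin{cases}\{\rho v\}&\text{if }v\in W_1\\ \{\rho v+s\nu_v,\ \rho v-s\nu_v\}&\text{if }v\in W_2\end{cases},\qquad X=\bigcup_{v\in W}X_v\ ,
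\]
\[
K'=\conv(rB\cup Z\cup Gq\cup X),\qquad K=\conv\big(K'\cup GR(K'\cap H_1)\big)\ .
\]
Both bodies are $G$-invariant and lie between $rB$ and $B$. We call the points of $rB$, $Z$, $Gq$, $X$, and $GR(K'\cap H_1)$ the {\it generators} of $K$. Since unit vectors are extreme points of $B$, the unit vectors in $K$ form the set
\[
Z^+=Z\cup GR(Z\cap H_1)\ .
\]
We will use the following observation repeatedly.
\begin{itemize}
\item[($*$)] If $Y$ is compact and $rB\subseteq\conv Y\subseteq B$, then every boundary point $x$ of $\conv Y$ is a convex combination of points of $Y$ within distance $2\sqrt{1-r^2}$ of $x$.
\end{itemize}
Indeed, a supporting hyperplane at $x$ meets $B$ in a set of diameter at most $2\sqrt{1-r^2}$.

\begin{lemma}\label{lem:K}
If $r$ is close enough to $1$, then
\begin{enumerate}
\item[(a)] $R(K\cap H_1)\subseteq K$, that is, $J_1^{-1}K\subseteq J_2^{-1}K$;
\item[(b)] $h_K(Rw)<h_K(w)$;
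\item[(c)] for each $v\in W$, the functions $h_K$ and $h_{X_v}$ agree on a neighborhood of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
All limits are taken as $r\to1$. By ($*$), the set $K'\setminus rB$ lies within $o(1)$ of the compact set $Z\cup Gw\cup W$. Hence $(K'\cap H_1)\setminus rB$ lies within $o(1)$ of the intersection of that set with $H_1$. This intersection is contained in the compact set $(Z\cap H_1)\cup\{\pm w\}$, which misses $\Sigma$. By the definition of $\Sigma$, the points of $GR(K'\cap H_1)$ outside $rB$ therefore stay at a fixed positive distance from $H_1$. By ($*$) again, every boundary point of $K$ in $H_1$ belongs to $K'$. So $K\cap H_1=K'\cap H_1$, which proves (a).

Points of $B$ that stay at a fixed positive distance from a unit vector $v$ eventually have inner product less than $r$ with $v$. For $v\in W$, this applies to all generators outside $rB\cup X_v$, while the points of $X_v$ have inner product $\rho>r$ with $v$. This proves (c).

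For (b), note that $gw\neq w$ for all $g\neq\Id$ in $G$. The same reasoning then shows that $q$ is the only maximizer of $\ip{\cdot}{w}$ over $K'$, with value $\rho$. As $q\notin H_1$, we get $h_{K'\cap H_1}(w)<\rho$. Next, $Rw$ lies outside $Z\cup GH_1\cup W$, and outside $gH_2$ unless $g=\pm\Id$. If $-\Id\in G$, then $K'$ is symmetric. So all generators outside $rB\cup R(K'\cap H_1)$ stay away from $Rw$, and
\[
h_K(Rw)\leq\max\{r,\ h_{K'\cap H_1}(w)\}<\rho\leq h_K(w)\ .\qedhere
\]
\end{proof}

Fix such an $r$, so close to $1$ that in addition every point of $X$ has distance greater than $2\sqrt{1-(2r-1)^2}$ from $H_1$.

\paragraph{Rigidity of the Shadows.}
Call a frame {\it associated} to the frame $J'$ if it has one of the forms
\[
gJ'\qquad\text{or}\qquad gR^{-1}g_0^{-1}J',\qquad\text{where }g,g_0\in G\ ,
\]
the second form being allowed only when $J'$ has range $g_0H_2$. Such a $g_0$ is unique up to a factor in $G\cap\{\pm\Id\}$, so at most $2|G|$ frames are associated to $J'$.

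\begin{lemma}\label{lem:crossing}
Let $J,J'$ be frames and let $E\colon\R^{n-1}\to\R^n$ be a nonzero linear map. There are a unit vector $\theta$ and an index $i$ with $J\theta\in Z_{p_i}$, $|J^Tp_i|>1$, and $\ip{E\theta}{p_i}\neq0$, such that the following hold.
\begin{enumerate}
\item[(a)] If $J$ is not associated to $J'$, then $J'\theta\notin Z^+$.
\item[(b)] If $J=J'$ and its range is not a mirror, then $J\theta$ lies neither in $GR(Z\cap H_1)$ nor in any $gZ_{p_j}$ with $(g,j)\neq(\Id,i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (Z1), there is a unit vector $\theta_0$ with $\ip{J\theta_0}{p_i}>1$ for at least $C_0$ indices $i$. For these indices, $|J^Tp_i|>1$. Perturb $\theta_0$ so that $E\theta_0\neq0$, so that $J''\theta_0\neq J\theta_0$ for each frame $J''\neq J$ associated to $J'$, and so that $J'\theta_0$ lies in no hyperplane $gH_2$ other than the range of $J'$.

Restrict all maps to a two-dimensional subspace containing $\theta_0$. For each of the $C_0$ indices, its unit circle contains a point $\theta_i$ with $\ip{J\theta_i}{p_i}=1$. Apply Lemma~\ref{lem:generic} with $A=J$ and with $\mathcal A$ consisting of the associated frames $J''\neq J$. Then remove the at most $2|G|$ further indices for which $J'\theta_i$ lies in some $gH_2$ other than the range of $J'$. At least one index $i$ remains. Put $\theta=\theta_i$. Then $\ip{E\theta}{p_i}\neq0$, and an associated frame $J''$ can satisfy $J''\theta\in Z_{p_j}$ only if $(J'',j)=(J,i)$.

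If $J'\theta\in gZ_{p_j}$, then the associated frame $g^{-1}J'$ sends $\theta$ into $Z_{p_j}$. If $J'\theta\in g_0R(Z\cap H_1)$, then $J'$ has range $g_0H_2$, and an associated frame of the second form sends $\theta$ into some $Z_{p_j}$. This proves (a). Now let $J=J'$. In the first case, $j=i$ and $g^{-1}J=J$, so $g=\Id$ unless the range of $J$ is a mirror. The second case cannot occur, because a frame of the second form has range $gH_1\neq g_0H_2$ and so differs from $J$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:global}
If $J^TK+\tau\subseteq J'^TK$, then $\tau=0$ and $J=gJ'$ for some $g\in G$.
\end{lemma}
\begin{proof}
Every $\theta$ with $J\theta\in Z$ is a unit vector in $J^TK$, so it satisfies $|\theta+\tau|\leq1$. By (Z2), this forces $\tau=0$. Each such $\theta$ then equals $J'^Tx$ for some $x\in K\subseteq B$, which is possible only if $x=J'\theta$. Thus $J\theta\in Z$ implies $J'\theta\in Z^+$. By Lemma~\ref{lem:crossing}(a), $J$ is associated to $J'$.

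Suppose $J=gR^{-1}g_0^{-1}J'$, and choose $\theta$ with $J\theta=gw$. Then $J'\theta=g_0Rw$, so the inclusion of shadows gives $h_K(w)\leq h_K(Rw)$. This contradicts Lemma~\ref{lem:K}(b).
\end{proof}

\begin{proposition}\label{prop:stable}
No $G$-invariant body $P$ sufficiently close to $K$ is Rupert, provided that $X\subseteq P\subseteq K$ in the case that $G$ contains reflections.
\end{proposition}
\begin{proof}
Suppose that such bodies $P_\ell\to K$ are Rupert. Then there are frames $F_\ell,F'_\ell$ and vectors $\tau_\ell$ with
\begin{equation}\label{eq:passage}
h_{P_\ell}(F_\ell\theta)+\ip{\tau_\ell}{\theta}<h_{P_\ell}(F'_\ell\theta)\qquad\text{for all unit vectors }\theta\ .
\end{equation}
Pass to a subsequence along which the frames and translations converge. By Lemma~\ref{lem:global}, $\tau_\ell\to0$. After replacing $F'_\ell$ by $gF'_\ell$ for a suitable $g\in G$, which leaves~\eqref{eq:passage} unchanged, the two sequences of frames have the same limit $J$.

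{\it Case 1: the range of $J$ is not a mirror.} The number $d_\ell=\|F'_\ell-F_\ell\|+|\tau_\ell|$ is positive by~\eqref{eq:passage}. Along a subsequence, $(F'_\ell-F_\ell)/d_\ell\to E$ and $\tau_\ell/d_\ell\to\sigma$, where $(E,\sigma)\neq(0,0)$. Since $|F_\ell\theta|=|F'_\ell\theta|$, we have $\ip{J\theta}{E\theta}=0$ for all $\theta$. If $y_\ell$ maximizes $\ip{\cdot}{F'_\ell\theta}$ over $P_\ell$, then~\eqref{eq:passage} gives $\ip{\tau_\ell}{\theta}\leq\ip{y_\ell}{(F'_\ell-F_\ell)\theta}$. Dividing by $d_\ell$ and taking a limit shows that, for each unit vector $\theta$,
\begin{equation}\label{eq:first}
\ip{\sigma}{\theta}\leq\ip{y}{E\theta}\quad\text{for some maximizer }y\text{ of }\ip{\cdot}{J\theta}\text{ over }K\ .
\end{equation}
If $J\theta\in Z$, the only maximizer is $y=J\theta$, so $\ip\sigma\theta\leq0$. By (Z2), $\sigma=0$, and hence $E\neq0$.

Take $\theta$ and $p=p_i$ from Lemma~\ref{lem:crossing}(b). All generators of $K$ in some neighborhood of $J\theta$ belong to $Z_p$. So for a unit vector $\theta'$ near $\theta$, the only maximizer of $\ip{\cdot}{J\theta'}$ over $K$ is the point $y$ of $Z_p$ nearest to $J\theta'$. This point lies on the great circle through $J\theta'$ and $p/|p|$. It has the form $y=\alpha J\theta'+\beta p$, where $\beta>0$ if $\ip{J\theta'}{p}<1$ and $\beta<0$ if $\ip{J\theta'}{p}>1$. Both cases occur arbitrarily near $\theta$, because $|J^Tp|>1$. Now $\ip{y}{E\theta'}=\beta\ip{p}{E\theta'}$, and the last factor has a constant nonzero sign near $\theta$. So $\ip{y}{E\theta'}<0$ for some $\theta'$, contradicting~\eqref{eq:first}.

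{\it Case 2: the range of $J$ is a mirror $H$.} Here we compare the lengths of projected vertices, as in the local theorem of~\cite{SY2}. Let $\nu$ be a unit normal of $H$, and let $u_\ell,u'_\ell\to\nu$ be unit normals of the ranges of $F_\ell,F'_\ell$. Fix $v\in W\cap H$. Since $X\subseteq P_\ell\subseteq K$ and $X_{-v}=-X_v$, Lemma~\ref{lem:K}(c) gives $h_{P_\ell}(y)=h_{P_\ell}(-y)=h_{X_v}(y)$ for all $y$ in a fixed neighborhood of $v$.

For $x\in X_v$, the unit vector $\theta=F_\ell^Tx/|F_\ell^Tx|$ tends to $J^Tv$. Adding~\eqref{eq:passage} for $\theta$ and $-\theta$, we get for large $\ell$ that
\[
|F_\ell^Tx|\leq h_{X_v}(F_\ell\theta)<h_{X_v}(F'_\ell\theta)\leq\max_{x'\in X_v}|(F'_\ell)^Tx'|\ .
\]
The points of $X_v$ have equal length, so this means
\begin{equation}\label{eq:mirror}
\min_{x\in X_v}|\ip{u'_\ell}{x}|<\min_{x\in X_v}|\ip{u_\ell}{x}|\ .
\end{equation}
For $v\in W_1$, this reads $|\ip{u'_\ell}{v}|<|\ip{u_\ell}{v}|$. Summing the squares over an orthonormal basis of $H$ gives $\ip{u'_\ell}{\nu}>\ip{u_\ell}{\nu}$. For $v\in W_2$ and large $\ell$, inequality~\eqref{eq:mirror} reads
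\[
s\ip{u'_\ell}{\nu}-\rho|\ip{u'_\ell}{v}|<s\ip{u_\ell}{\nu}-\rho|\ip{u_\ell}{v}|\ ,
\]
and therefore $|\ip{u'_\ell}{v}|>|\ip{u_\ell}{v}|$. Summing the squares over an orthonormal basis of $H$ now gives $\ip{u'_\ell}{\nu}<\ip{u_\ell}{\nu}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Taking polars in Lemma~\ref{lem:K}(a) gives $J_2^TK^\circ\subseteq J_1^TK^\circ$. For $\eps>0$, let $K_\eps=(K^\circ+\eps L)^\circ$. This body is $G$-invariant, is contained in $K$, and tends to $K$ as $\eps\to0$. By~\eqref{eq:L},
\[
J_2^TK_\eps^\circ+\eps\tau_0\subset\inte J_1^TK_\eps^\circ\ .
\]
Choose a $G$-invariant polytope $P_0\subseteq K_\eps$, within distance $\eps$ of $K_\eps$ and so close to it that the same strict inclusion holds for $P_0^\circ$. Put $P=\conv(P_0\cup X)$.

For small $\eps$ we have $(2r-1)B\subseteq P_0$. By ($*$) and our choice of $r$, it follows that $P\cap H_1=P_0\cap H_1$. Hence $J_1^TP^\circ=J_1^TP_0^\circ$, while $J_2^TP^\circ\subseteq J_2^TP_0^\circ$. So $P^\circ$ is Rupert. On the other hand, $X\subseteq P\subseteq K$ and $P\to K$ as $\eps\to0$. By Proposition~\ref{prop:stable}, $P$ is not Rupert for small $\eps$. If $G$ has no reflections, that proposition and the continuity of $\mu$ give the same conclusions for all $G$-invariant bodies near $P$.
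\end{proof}

\subsection{Separations Approaching a Factor of Two.}\label{sec:two}
The polytopes above are nearly round, so both of their constants are close to one. Large gaps come from stretching by $D_t=\operatorname{diag}(t^{-1},t^{-2},\dots,t^{-n})$, where $t\geq1$. Call a symmetric body $K$ {\it shift-closed} if every $z\in K$ has a successor $z'\in K$, meaning that $(z'_1,\dots,z'_{n-1})=(z_2,\dots,z_n)$. For such a body, the shadow of $D_tK$ on the last $n-1$ coordinates, enlarged by the factor $t$, lies in its shadow on the first $n-1$ coordinates. Hence
\begin{equation}\label{eq:shift}
\mu_{D_tK}\geq t\qquad\text{for every shift-closed }K\ .
\end{equation}

\begin{theorem}\label{thm:two}
Let $0<\delta<1$. For every sufficiently large $n$, there is a shift-closed polytope $K$ with $n^{-1/2}B\subseteq K\subseteq2B$ such that, for all $t\geq1$,
\[
\mu_{D_tK}\geq t\qquad\text{and}\qquad\mu_{(D_tK)^\circ}\leq\max\Big\{1,\ \frac{t}{2-\delta}\Big\}\ .
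\]
\end{theorem}

In particular, for $t=2-\delta$ the polytope $(D_tK)^\circ$ is not Rupert, while its dual has constant at least $2-\delta$. The theorem rests on the following proposition. We write $\|N\|_1$ for the sum of the singular values of a matrix $N$ and $\|N\|_2$ for its Frobenius norm. Call a pair $(\psi,N)$ {\it admissible} if $\psi$ is a unit vector and $N$ is an $n\times n$ matrix with $N\psi=0$, $\tr N=0$, and $\|N\|_1=n-1$.

\begin{proposition}\label{prop:rigid}
Let $0<\delta<1$. For every sufficiently large $n$, there is a shift-closed polytope $K$ with $n^{-1/2}B\subseteq K\subseteq2B$ and with the following property. For every admissible $(\psi,N)$, there are $z\in K\cap\psi^\perp$ and $\varphi\in K^\circ$ such that
\[
\ip\varphi z=1\qquad\text{and}\qquad\ip{\varphi}{Nz}\geq2-\delta\ .
\]
\end{proposition}
\begin{proof}
Put $\eps=\delta/42$, $\kappa=1-20\eps$, $\eta=n^{-2}$, and $M=n^{13}$. All estimates are for $n$ large in terms of $\eps$. We use L\'evy's inequality~\cite{MS}: a $1$-Lipschitz function of a uniformly random unit vector in $\R^n$ differs from its mean by more than $\eps$ with probability at most $Ce^{-c\eps^2n}$, where $C,c>0$ are absolute constants.

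{\it Step 1: the polytope.} Let $Sx=(x_2,\dots,x_n,0)$, and let $e_1,\dots,e_n$ be the standard basis. Define
\[
V_0(x)=x,\qquad V_k(x)=S^kx+e_{n+1-k}\quad(1\leq k\leq n)\ .
\]
These are the successive windows of length $n$ in the sequence $(x_1,\dots,x_n,1,0,0,\dots)$. Let $(x^1,d^1),\dots,(x^M,d^M)$ be independent, uniformly random pairs of orthonormal vectors. Let $K$ be the convex hull of the points
\begin{equation}\label{eq:gens}
e_l,\qquad V_k(x^j+\eta d^j),\qquad V_k(x^j-\eta d^j)\qquad(1\leq l\leq n,\ \ 0\leq k\leq n,\ \ 1\leq j\leq M)
\end{equation}
and their negatives. Each listed point has a successor that is listed or zero, so $K$ is shift-closed. Also $n^{-1/2}B\subseteq K\subseteq2B$. With probability tending to one,
\begin{equation}\label{eq:flat}
\text{all coordinates of all }x^j\text{ and }d^j\text{ have absolute value at most }\eps\ .
\end{equation}

{\it Step 2: the functional.} Fix an admissible $(\psi,N)$. By the polar decomposition, there is an orthogonal $U$ with $\tr(U^TN)=n-1$. For $1\leq k\leq n$, put $u_k=\tr(U^TS^k)/n$. The matrices $S^k$ are pairwise orthogonal and have $\|S^k\|_2^2\leq n$, so Bessel's inequality gives $\sum_k u_k^2\leq1$. Hence the absolute values of the coordinates of
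\[
f=\sum_{k=1}^nu_k|u_k|\,e_{n+1-k}
\]
sum to at most one. For an orthonormal pair $(x,d)$, define
\[
a=2Ux-f,\qquad\varphi=x+\kappa\big(a-\ip ax x-\ip ad d\big)\ .
\]
Then $|a|\leq3$, $|\varphi|\leq4$, $\ip\varphi x=1$, and $\ip\varphi d=0$. Call $(x,d)$ {\it useful} if
\begin{enumerate}
\item[(i)] $|\ip\psi x|\leq n^{-6}$ and $|\ip\psi d|\geq n^{-3}$;
\item[(ii)] $\ip{\varphi}{Nx}\geq2\kappa-\eps$;
\item[(iii)] the coordinates of $Ux$ and the numbers $\ip{x}{S^kx}$, $\ip{d}{S^kx}$, and $\ip{Ux}{S^kx}-u_k$, for $1\leq k\leq n$, all have absolute value at most $\eps$.
\end{enumerate}

{\it Step 3: many pairs are useful.} We claim that a random pair is useful with probability at least $n^{-8}$. Each quantity in (iii) has mean zero, so by L\'evy's inequality (iii) fails with exponentially small probability. The event $|\ip\psi x|\leq n^{-6}$ has probability at least $n^{-6}$. Condition on any value of $\ip\psi x$ in this range. The normalized projection $y$ of $x$ to $\psi^\perp$ is then a uniformly random unit vector of $\psi^\perp$, and $|x-y|\leq2n^{-6}$. We have
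\[
\ip{\varphi}{Nx}=\ip{x}{Nx}+\kappa\ip{a}{Nx}-\kappa\ip ax\ip{x}{Nx}-\kappa\ip ad\ip{d}{Nx}\ .
\]
Replacing $x$ by $y$ in the first three terms changes them by $O(n^{-5})$. Since $N\psi=0$,
\[
\E\ip{y}{Ny}=\frac{\tr N}{n-1}=0,\qquad\E\ip{2Uy-f}{Ny}=\frac{2\tr(U^TN)}{n-1}=2\ .
\]
For any matrix $A$, the variance of $\ip{y}{Ay}$ is at most $2\|A\|_2^2/(n-1)^2$. As $\|N\|_2\leq n-1$, the variable $\ip{y}{Ny}$ has mean zero and variance at most $2$. The variable $\ip{2Uy-f}{y}$ has variance $O(1/n)$. So the third term has mean $O(n^{-1/2})$. Given $x$, the vector $d$ is a uniformly random unit vector of $x^\perp$, so the fourth term has mean absolute value at most
\[
\frac{3\,\E|Nx|}{n-1}\leq\frac{3\|N\|_2}{(n-1)^{3/2}}=O(n^{-1/2})\ .
\]
The conditional mean of $\ip\varphi{Nx}$ is therefore at least $2\kappa-\eps/2$. Since $\ip\varphi{Nx}\leq4n$ always, (ii) has conditional probability at least $\eps/(8n)$. The second condition in (i) fails with conditional probability $O(n^{-5/2})$. The claim follows. By Chernoff's bound, more than $n^4$ of our $M$ pairs are useful, except with probability at most $e^{-n^4}$.

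{\it Step 4: few indices are spoiled.} For $i\neq j$, draw an arc $i\to j$ if one of the numbers
\[
\ip{x^i}{S^kx^j},\qquad\ip{d^i}{S^kx^j},\qquad\ip{Ux^i}{S^kx^j}\qquad(0\leq k\leq n)
\]
exceeds $\eps$ in absolute value. Call $i$ {\it spoiled} if some arc leaves it. Conditionally on either one of the two pairs involved, a given arc is present with probability at most $p=3(n+1)Ce^{-c\eps^2n}$.

Suppose that $n^4$ indices are spoiled, and select one arc leaving each. Every cycle among the selected arcs has length at least two, and the cycles are disjoint. So some $m=\lceil n^4/2\rceil$ of these arcs form a forest. A given forest with $m$ arcs is present with probability at most $p^m$, as one sees by revealing the pairs from its roots outward. Hence the probability that at least $n^4$ indices are spoiled is at most $(M^2p)^m\leq e^{-n^4}$.

{\it Step 5: a useful, unspoiled index gives $\varphi\in K^\circ$.} Assume~\eqref{eq:flat}. Let $(x,d)=(x^i,d^i)$ be useful, with $i$ not spoiled. Write $\varphi=\varphi_0-\kappa f$, where $\varphi_0=\alpha x+\beta d+2\kappa Ux$ with $|\alpha|\leq4$ and $|\beta|\leq3$. The coordinates of $\varphi_0$ are at most $9\eps$ in absolute value, and
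\[
|\ip{\varphi_0}{S^kx^j}|\leq9\eps\quad(j\neq i,\ k\geq0),\qquad|\ip{\varphi_0}{S^kx^i}-2\kappa u_k|\leq9\eps\quad(k\geq1)\ .
\]
Moreover, $|\ip{f}{S^kx^j}|\leq\eps$ and $|\ip{\varphi}{\eta S^kd^j}|\leq\eps$ for all $j$ and $k$. We now evaluate $\varphi$ on the points~\eqref{eq:gens}.
\begin{itemize}
\item On $V_0(x^i\pm\eta d^i)$, its value is exactly $1$.
\item On $V_k(x^i\pm\eta d^i)$ with $k\geq1$, its value is within $20\eps$ of $\kappa(2u_k-u_k|u_k|)$.
\item On every other point, its absolute value is at most $\kappa+20\eps=1$.
\end{itemize}
Since $\big|2u-u|u|\big|\leq1$ whenever $|u|\leq1$, we conclude that $\varphi\in K^\circ$.

{\it Step 6: all admissible pairs at once.} The admissible pairs form a subset of a ball of radius $n$ in $\R^{n+n^2}$. They therefore contain an $n^{-7}$-net with $e^{O(n^2\log n)}$ elements. By Steps 3 and 4, we can fix a choice of $K$ for which~\eqref{eq:flat} holds and every element of the net has a useful, unspoiled index.

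Let $(\psi',N')$ be admissible, and let $(\psi,N)$ be an element of the net within distance $n^{-7}$. Take $x,d,\varphi$ from Step 5 for $(\psi,N)$. By (i), $|\ip{\psi'}{x}|\leq2n^{-6}$ and $|\ip{\psi'}{d}|\geq n^{-3}/2$. So the segment between $x-\eta d$ and $x+\eta d$, which lies in $K$, contains a point $z$ orthogonal to $\psi'$. Then $\ip\varphi z=1$, and by (ii),
\[
\ip{\varphi}{N'z}\geq\ip{\varphi}{Nx}-4(n\eta+n^{-7})\geq2\kappa-2\eps=2-\delta\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $K$ from Proposition~\ref{prop:rigid}, with $\delta/2$ in place of $\delta$. The first inequality is~\eqref{eq:shift}. For the second, suppose that $c=1/\mu_{(D_tK)^\circ}$ is less than one. By~\eqref{eq:sections}, there are an orthogonal $Q$ and a hyperplane $H=\psi^\perp$ such that $T=D_t^{-1}QD_t$ satisfies
\[
\|Tx\|_K\leq c\|x\|_K\qquad\text{for all }x\in H\ .
\]
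With $\Pi_H$ the orthogonal projection onto $H$, put
\[
\lambda=\frac{\tr(T\Pi_H)}{n-1},\qquad N=(T-\lambda\Id)\Pi_H,\qquad\omega=\frac{\|N\|_1}{n-1}\ .
\]
We first show that
\begin{equation}\label{eq:norm}
|\lambda|+(2-\delta/2)\,\omega\leq c\ .
\end{equation}
This is clear if $\omega=0$. Otherwise, choose $\sigma=\pm1$ with $\sigma\lambda=|\lambda|$, and apply the proposition to the admissible pair $(\psi,\sigma N/\omega)$. The resulting $z$ and $\varphi$ give
\[
c\geq\sigma\ip{\varphi}{Tz}=|\lambda|+\ip{\varphi}{\sigma Nz}\geq|\lambda|+(2-\delta/2)\,\omega\ .
\]

Next we bound $\omega$ from below. Write $\Jac(A,H)$ for the factor by which a linear map $A$ multiplies $(n-1)$-dimensional volume on $H$. By the inequality of arithmetic and geometric means,
\[
\Jac(T-\lambda\Id,H)\leq\omega^{n-1}\ .
\]
By~\eqref{eq:norm}, $|\lambda|<1$. Since $|Qx-\lambda x|=|x-\lambda Qx|$ for all $x$, the matrix $\widetilde Q=(Q-\lambda\Id)(\Id-\lambda Q)^{-1}$ is again orthogonal. Therefore
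\[
\widetilde T=(T-\lambda\Id)(\Id-\lambda T)^{-1}=D_t^{-1}\widetilde QD_t
\]
has determinant $\pm1$ and Euclidean operator norm at most $t^{n-1}$. It follows that $\Jac(\widetilde T,\widetilde H)\geq t^{-(n-1)}$ for the hyperplane $\widetilde H=(\Id-\lambda T)H$.

For $x\in H$ we have $\|x-\lambda Tx\|_K\geq(1-|\lambda|c)\|x\|_K$. So $(\Id-\lambda T)(K\cap H)$ contains $(1-|\lambda|c)(K\cap\widetilde H)$, and Lemma~\ref{lem:volume} gives
\[
\Jac(\Id-\lambda T,H)\geq\Big(\frac{1-|\lambda|c}{\gamma}\Big)^{n-1},\qquad\text{where }\gamma=(2n^{3/2})^{1/(n-1)}\ .
\]
As $T-\lambda\Id=\widetilde T(\Id-\lambda T)$, these three estimates yield $\omega\geq(1-|\lambda|c)/(t\gamma)$. Together with~\eqref{eq:norm},
\[
c\,(1-|\lambda|c)\geq c-|\lambda|\geq\frac{2-\delta/2}{t\gamma}\,(1-|\lambda|c)\ .
\]
Hence $1/c\leq t\gamma/(2-\delta/2)$. Since $\gamma\to1$ as $n\to\infty$, this is at most $t/(2-\delta)$ for all $n$ beyond a bound depending only on $\delta$.
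\end{proof}

We can now describe all pairs of constants.

\begin{theorem}\label{thm:pairs}
Let $a,b\geq1$. There is a symmetric body $K$, in some dimension $n\geq3$, with $\mu_K=a$ and $\mu_{K^\circ}=b$ if and only if
\[
\frac12<\frac ab<2\ .
\]
In that case such a body exists in every sufficiently large dimension, and it can be chosen to be a polytope if $a\neq b$.
\end{theorem}
\begin{proof}
The condition is necessary by Theorem~\ref{thm:upper}.

For $a=b$, take the ellipsoid $D_aB$, which is similar to its polar. Its constant is at least $a$ by~\eqref{eq:shift}. Every hyperplane contains a unit vector in the span of $e_1$ and $e_2$, so every shadow has diameter between $2a^{-2}$ and $2a^{-1}$. Hence the constant is exactly $a$.

By polarity, it remains to treat $b<a<2b$. Choose $\delta\in(0,1)$ with $a\leq(2-\delta)b$, and choose $a'\in(b,a)$. Take $K$ from Theorem~\ref{thm:two}, and consider the polytopes
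\[
P(t,s)=D_t\big((1-s)K+s[-1,1]^n\big),\qquad a'\leq t\leq a,\quad0\leq s\leq1\ .
\]
The body in parentheses is shift-closed and lies between $n^{-1/2}B$ and $n^{1/2}B$. By~\eqref{eq:shift} and Lemma~\ref{lem:volume},
\[
t\leq\mu_{P(t,s)}\leq n^{2/(n-1)}\,t\ .
\]
For large $n$, the continuous function $\mu_{P(t,s)}-a$ is thus negative on the side $t=a'$ of the rectangle and nonnegative on the side $t=a$.

The continuous function $\mu_{P(t,s)^\circ}-b$ is nonpositive on the side $s=0$, by Theorem~\ref{thm:two}. On the side $s=1$, reversing the coordinates shows that $P(t,1)^\circ$ is similar to the image under $D_t$ of the standard cross-polytope, which is shift-closed. So this function is at least $t-b>0$ there. By the Poincar\'e--Miranda theorem~\cite{kulpa}, two continuous functions on a rectangle with these signs on opposite sides have a common zero.
\end{proof}

\subsection{Separations Without Central Symmetry.}
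One of the sharpest contrasts noted in~\cite{GG} is between the truncated tetrahedron and its dual, which are not centrally symmetric. For general bodies, with the polar taken about the centroid, there is no bound independent of the dimension.

\begin{proposition}\label{prop:centroid}
If $K\subset\R^n$ has its centroid at the origin, then $\frac{1}{2n+2}\leq\mu_K/\mu_{K^\circ}\leq2n+2$. For every $n\geq3$, there is such a polytope with $\mu_K\geq n/2$ and $\mu_{K^\circ}<5$.
\end{proposition}
\begin{proof}
Minkowski's inclusion $-K\subseteq nK$ holds for the centroid~\cite{schneider}, and it implies $-K^\circ\subseteq nK^\circ$. If $L$ is either $K$ or $K^\circ$, we thus have $L\subseteq L-L\subseteq(n+1)L$. By Theorem~\ref{thm:upper},
\[
\mu_L\leq\mu_{L-L}\leq2\mu_{(L-L)^\circ}\leq2(n+1)\mu_{L^\circ}\ .
\]

For the example, let $A\subset\R^{n-1}$ be the centered box with half-sides $1,n^{-2},n^{-4},\dots$. Let $K$ be the pyramid with base $\{-1\}\times A$ and apex $ne_1$, whose centroid is the origin. Its shadow on the last $n-1$ coordinates is $A$. Its shadow on the first $n-1$ coordinates contains $\frac n2A+(\frac n2-1)e_1$, because $\frac n2\cdot n^{-2}\leq\frac1{n+1}$. Hence $\mu_K\geq n/2$.

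The width of $K^\circ$ in a unit direction $x$ is $\|x\|_K+\|-x\|_K$. This is always at least $2/3$, since $K\cap(-K)\subseteq[-1,1]\times A\subseteq\frac32B$. It is at most $2\sqrt2$ for $x$ in the span of $e_1$ and $e_2$, since $K$ contains the centered disk of radius $1/\sqrt2$ in that plane. Every hyperplane contains such an $x$, so $\mu_{K^\circ}\leq3\sqrt2<5$.
\end{proof}

\section{Conclusion.}
The agreement between the classical centrally symmetric solids and their duals does not come from a general duality principle. Rupert's property can be lost under duality in every dimension $n\geq3$, and in three dimensions this happens with every finite symmetry group. What survives for centrally symmetric bodies is that the two constants differ by a factor of less than two, and no other relation holds in all dimensions.

Two problems remain in three dimensions. Our results place the supremum of $\mu_K/\mu_{K^\circ}$ over symmetric bodies $K\subset\R^3$ in the interval $(1,\frac43]$, but they do not determine it. Also, the polyhedra of Theorem~\ref{thm:G} are obtained by approximation, with no bound on their number of vertices. A small explicit centrally symmetric example would be of interest, and high-precision searches like those of~\cite{GG} could suggest candidates.

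{\small
\begin{thebibliography}{99}
\bibitem{bezdek} A.~Bezdek, Z.~Guan, M.~Hujter, and A.~Jo\'os. Cubes and boxes have Rupert's passages in every nontrivial direction. {\it Amer. Math. Monthly}, 128:534--542, 2021.
\bibitem{jerrard} R.~P.~Jerrard, J.~E.~Wetzel, and L.~Yuan. Platonic passages. {\it Math. Mag.}, 90:87--98, 2017.
\bibitem{SY1} J.~Steininger and S.~Yurkevich. An algorithmic approach to Rupert's problem. {\it Math. Comp.}, 92:1905--1929, 2023.
\bibitem{fredriksson} A.~Fredriksson. Optimizing for the Rupert property. {\it Amer. Math. Monthly}, 131:255--261, 2024.
\bibitem{SY2} J.~Steininger and S.~Yurkevich. A convex polyhedron without Rupert's property. arXiv:2508.18475, 2025.
\bibitem{GG} R.~Gosain and B.~Grimmer. Some new insights from highly optimized polyhedral passages. arXiv:2509.08190, 2025.
\bibitem{scott} E.~Scott. Two sufficient conditions for a polyhedron to be (locally) Rupert. arXiv:2208.12912, 2022.
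\bibitem{SB} K.~Satheeskumar and L.~Benoit. On Nieuwland numbers and polar duality. arXiv:2608.14912, 2026.
\bibitem{XY} Z.~Xiang and R.~Yao. Polytope skeletons and Nieuwland constants. arXiv:2612.43497.
\bibitem{hervay} Hervay. Lean proofs of the Nieuwland constants of 175 polyhedra, as described in~\cite{XY} (reference 4 there).
\bibitem{bohnenblust} F.~Bohnenblust. Convex regions and projections in Minkowski spaces. {\it Ann. of Math.}, 39:301--308, 1938.
\bibitem{pietsch} A.~Pietsch. $s$-Numbers of operators in Banach spaces. {\it Studia Math.}, 51:201--223, 1974.
\bibitem{gluskin} E.~D.~Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. {\it Funct. Anal. Appl.}, 15:57--58, 1981.
\bibitem{szarek} S.~J.~Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. {\it Acta Math.}, 151:153--179, 1983.
\bibitem{GM} W.~T.~Gowers and B.~Maurey. Banach spaces with small spaces of operators. {\it Math. Ann.}, 307:543--568, 1997.
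\bibitem{HSW} G.~Huber, K.~P.~Shultz, and J.~E.~Wetzel. The $n$-cube is Rupert. {\it Amer. Math. Monthly}, 125:505--512, 2018.
\bibitem{MS} V.~D.~Milman and G.~Schechtman. {\it Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200, Springer, 1986.
\bibitem{kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. {\it Amer. Math. Monthly}, 104:545--550, 1997.
\bibitem{schneider} R.~Schneider. {\it Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\end{thebibliography}
}
\end{document}
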